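# Too few machines can defeat distributed hard-thresholding screening in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed iterative hard-thresholding (DIHT) algorithm of Diao, Qu, Li and Sun is meant to find covariates that affect the response jointly but not marginally. We ask whether it does so, at the step sizes for which it is proved to descend, when its Lasso pilot misses these covariates. We treat generalized linear models with a fixed number of correlated Gaussian active covariates and independent Gaussian inactive ones. The algorithm fails when the number of machines is small and screens surely when it is large. With $p$ covariates, signal size $s$ and model size $k$, the critical number of machines has order $\ln(p/k)/(s^2\ln k)$. We find the exact constant under a sign condition. Success is caused by the error of the surrogate likelihood: in the linear model, the same iteration fails if it is given the exact global gradient at every step.

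**KEY WORDS:** Distributed learning; Iterative hard thresholding; Phase transition; Surrogate likelihood; Variable screening.

## 1 Introduction

Large datasets are often stored on many machines and contain far more covariates than can be modeled, so their analysis begins with screening. Marginal screening (Fan and Lv, 2008) is cheap, but it cannot see an active covariate whose effect is cancelled by its correlation with other covariates. We call such a covariate *masked*.

To account for joint effects, Xu and Chen (2014) maximized the likelihood under a sparsity constraint by iterative hard thresholding (Blumensath and Davies, 2008). Diao et al. (2024) carried this approach to distributed data, using the surrogate likelihood of Wang et al. (2017) and Jordan et al. (2019). They proved that their algorithm descends when its step is at most the reciprocal of a global curvature bound. In high dimensions that step is very small. Their screening theorems concern either the exact minimizer or iterates started from a pilot that has already located every active covariate. Neither says whether the algorithm can *discover* a masked covariate.

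The general theory of hard thresholding does not settle the matter. Jain et al. (2014) and Liu and Barber (2020) used much larger steps, tied to the restricted curvature. Guo et al. (2020) proved sure screening for a different, fully corrective algorithm. Fixed-point analyses (Beck and Eldar, 2013; Cartis and Thompson, 2015) lose their force for small steps, because every fit with $k$ nonzero coefficients eventually becomes a fixed point. Zhou and Lin (2026) noted a related barrier for decaying steps in an online problem and modified the algorithm to avoid it. In the distributed literature, the local Hessian is treated as a source of error, and the number $m$ of machines is bounded from above (Jordan et al., 2019; Lan et al., 2024).

In this article, we show that discovery requires a *lower* bound on $m$. With small steps, a covariate enters only when a selected coefficient reaches zero and frees its place. Under the full likelihood, the selected inactive covariates keep the signs for which they were chosen. Under the surrogate, the local Hessian perturbs their coefficients independently of that choice. When the local sample is small enough, some of them reach zero and are replaced by masked covariates. That noise can help nonconvex optimization is a familiar idea (Ge et al., 2015). Here the iteration is deterministic given the data, and the amount of noise needed can be computed exactly.

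Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Generalized linear models

We observe $N=mn$ independent copies $(\boldsymbol X_i,y_i)$ of $(\boldsymbol X,y)$, with $n$ on each machine. Given $\boldsymbol X\in\mathbb R^p$, the response has density $\exp\{\theta y-b(\theta)+c(y)\}$, where $\theta=\boldsymbol X^\top\beta^*$. Put $\nu=b''(0)$ and
$$\mathcal L(\beta)=N^{-1}\sum_{i=1}^N\{b(\boldsymbol X_i^\top\beta)-y_i\boldsymbol X_i^\top\beta\}.$$
The first machine holds the first $n$ observations, with design matrix $\mathbb X_1$ and average loss $\mathcal L_1$.

Let $S^*$ be the support of $\beta^*$, let $q=|S^*|$, and let $\Sigma$ be the covariance matrix of $\boldsymbol X_{S^*}$. Write $\beta^*_{S^*}=su^*$ with $s>0$, and define
$$a=\Sigma u^*,\qquad V=\{i\in S^*:a_i\ne0\},\qquad M=S^*\setminus V.$$
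For Gaussian covariates, those in $M$ are independent of $y$. They are the masked covariates.

### 2.2 Distributed iterative hard thresholding

Let $\widetilde\beta$ minimize $\mathcal L_1(\beta)+\lambda\|\beta\|_1$. One round of communication gives the surrogate
$$\ell(\beta)=\mathcal L_1(\beta)-\langle\beta,\nabla\mathcal L_1(\widetilde\beta)-\nabla\mathcal L(\widetilde\beta)\rangle .$$
DIHT starts from $\widehat\beta^{(0)}=\widetilde\beta$ and iterates
$$\widehat\beta^{(t+1)}=H_k\{\widehat\beta^{(t)}-\vartheta^{-1}\nabla\ell(\widehat\beta^{(t)})\}.\tag{1}$$
Here $H_k$ keeps the $k$ entries of largest modulus, with ties broken arbitrarily, and $\widehat S^{(t+1)}$ is the set of retained indices. We study the whole sequence of iterates, without a stopping rule.

The descent and convergence theorems of Diao et al. (2024) require
$$\vartheta\ge\rho_1\mu/n,\tag{2}$$
where $\rho_1$ is the largest eigenvalue of $\mathbb X_1^\top\mathbb X_1$ and $\mu$ bounds $b''$ on the parameter set.

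## 3 Sure screening property

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. Limits are taken as $N\to\infty$, and $c,C$ denote positive constants. We use the following conditions.

**(C1)** $\boldsymbol X_{S^*}\sim N(0,\Sigma)$, where $\Sigma$ is a fixed positive definite correlation matrix. The other covariates are independent $N(0,1)$ variables, independent of $\boldsymbol X_{S^*}$. The vector $u^*$ is fixed and has no zero entry, and $M\ne\emptyset$.

**(C2)** $b$ is finite on $\mathbb R$, and $0<b''(\theta)\le Ce^{C|\theta|}$.

**(C3)** $k\to\infty$, $p\ge N$, $k^2\ln^3p=o(n)$ and $k^2\ln p=o(Ns^2)$.

**(C4)** $s=O(\sqrt{\ln p/n})$ and $\lambda\ge2\max\{\sqrt{\nu\ln p/n},\ \nu s\|a\|_\infty\}$.

**(C5)** $\vartheta^2\ln p/(Ns^2)\to\infty$ in probability.

Condition (C1) allows any correlation among the active covariates. Condition (C2) covers linear, logistic and Poisson regression. Condition (C3) allows $\ln p$ to grow like a power of $N$, and its last part makes the signal easy to detect in the pooled sample. Condition (C4) says that the signal is too weak for the pilot, which is then zero with probability tending to one. In that case $\widehat S^{(1)}$ is the marginal screening list, formed from the $k$ largest values of $|\sum_iX_{ij}\{y_i-b'(0)\}|$.

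Condition (C5) says that the step is small. If $N=o(p)$, **every** $\vartheta$ allowed by (2) satisfies it, because $\rho_1\ge\|\boldsymbol X_1\|_2^2=\{1+o_p(1)\}p$ and $Ns^2/\ln p=O(m)$.

The behavior of the algorithm is governed by
$$\Gamma=\frac{\nu\,m\,s^2\ln k}{\ln(p/k)}.$$

**Theorem 1.** *Assume (C1)–(C5).*

*(a) If $\limsup\Gamma<1/(4\|u^*\|_\Sigma^2)$, then with probability tending to one, every $\widehat S^{(t)}$ omits at least $|M|$ active covariates.*

*(b) If $\Gamma\to\infty$, then for a constant $C$ depending only on $(\nu,\Sigma,u^*)$,*
$$\Pr\{S^*\subset\widehat S^{(t)}\text{ for all }t\ge C\vartheta\}\to1 .$$

By (C4), part (a) applies whenever $m=o(n/\ln k)$. Up to a logarithm, this is the customary range $m\lesssim\sqrt N$ for one-round methods.

To locate the transition exactly, define
$$v(\sigma)=\int_0^\sigma e^{-r\Sigma_{VV}}a_V\,dr,\qquad \Delta=a_V^\top\Sigma_{VV}^{-1}a_V .$$
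The curve $v$ is the population gradient flow on $V$, and we extend it by zeros on $M$. Consider two sign conditions.

**(S1)** No coordinate $v_i(\sigma)$ with $i\in V$ vanishes for $0<\sigma\le\infty$.

**(S2)** $u_i^*u_j^*\Sigma_{ij}\le0$ for all $i\ne j$, and $u_i^*a_i\ge0$ for all $i$.

Condition (S2) says that correlations weaken or cancel marginal effects but never reverse them. It implies (S1).

**Theorem 2.** *Assume (C1)–(C5) and (S1). The following hold with probability tending to one.*

*(a) If $\limsup\Gamma\Delta<1$, then $\widehat S^{(t)}=\widehat S^{(1)}$ for all $t\geq1$, and this set contains no masked covariate.*

*(b) If $\liminf\Gamma\Delta>1$, then $S^*\subset\widehat S^{(t)}$ for some $t$. Under (S2), this holds for all sufficiently large $t$.*

The critical number of machines is therefore
$$m^*=\frac{\ln(p/k)}{\nu s^2\Delta\ln k}.$$
Below it, DIHT returns exactly the marginal screening list. Informally, a selected inactive coefficient settles near $\pm\{2\ln(p/k)/(\nu N)\}^{1/2}$ plus a normal error of variance $s^2\Delta/n$. The largest of $k$ such errors can change a sign just when $m>m^*$.

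The next result includes signals that the pilot can detect. It shows that performance is not monotone in $m$.

**Corollary 1.** *In the linear model with (C1), let $\lambda=2\sqrt{\ln p/n}$ and $\vartheta\ge\rho_1/n$. Let $\ln p\asymp N^\alpha$, $s=N^{-\tau_1}$, $k\asymp N^{\tau_2}$ and $m\asymp N^\kappa$, where $\alpha,\tau_1,\tau_2>0$ and*
$$\tau_1+\tau_2<(1-\alpha)/2,\qquad 0\le\kappa<1-2\tau_2-3\alpha,\qquad \kappa_0:=2\tau_1+\alpha>1/2.$$
*With probability tending to one, all late iterates contain $S^*$ if $\kappa<1-\kappa_0$ or $\kappa>\kappa_0$, and no iterate contains $S^*$ if $1-\kappa_0<\kappa<\kappa_0$.*

One round of communication can also do better than unlimited communication.

**Corollary 2.** *In the linear model with (C1)–(C5), replace $\nabla\ell$ by $\nabla\mathcal L$ in (1), keeping the same start and step. Then, whatever $m$ is, with probability tending to one no iterate contains $S^*$.*

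Finally, the failure is a property of small steps.

**Proposition 1.** *Assume (C1)–(C4), $\vartheta\to\infty$ and $\vartheta^2\ln p=o\{\min(n,Ns^2)\}$. Then the conclusion of Theorem 1(b) holds with no condition on $\Gamma$.*

## 4 Examples

**Example 1** (One masked covariate). Let $q=2$, $\Sigma_{12}=-\rho\in(-1,0)$ and $u^*=(1,\rho)^\top$. Then $a=(1-\rho^2,0)^\top$, (S2) holds, and $\Delta=(1-\rho^2)^2$. In the formula for $m^*$, we have $\nu=1$ for linear and Poisson regression and $\nu=1/4$ for logistic regression.

**Example 2** (A masked chain). Let $\Sigma$ be tridiagonal with off-diagonal entries $-\rho\in(-1/2,0)$, and let $a=(1,0,\ldots,0)^\top$. Then $u^*=\Sigma^{-1}a$ is positive, (S2) holds, and $\Delta=1$. Each of the $q-1$ masked covariates becomes visible only after its predecessor is fitted. Nevertheless, the threshold does not depend on the length of the chain.

**Example 3** (Success, failure, success). In Corollary 1, take $\alpha=\tau_2=0.02$ and $\tau_1=0.29$. DIHT succeeds for $\kappa<0.4$, fails for $0.4<\kappa<0.6$, and succeeds again for $0.6<\kappa<0.9$.

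## 5 Conclusion

At the step sizes (2), DIHT discovers weak masked covariates because of the error in its surrogate. This suggests a repair that keeps the step unchanged. The proofs do not use that $N/n$ is an integer, so one may set $\widetilde\beta=0$ and build $\mathcal L_1$ from only $n'\le n$ rows. Theorem 1(b) then gives sure screening whenever $k^2\ln^3p\ll n'\ll Ns^2\ln k/\ln p$.

The results are asymptotic and assume fixed $q$ and independent inactive covariates. They do not cover the adaptive doubling rule for $\vartheta$ that Diao et al. (2024) also propose, or a pilot that is nonzero but inaccurate. The exact constant without sign conditions remains open.

## Appendix

Write $A=S^*$, $S^t=\widehat S^{(t)}$, $\widehat\Sigma=\mathbb X_1^\top\mathbb X_1/n$ and $\|\zeta\|_*^2=\zeta^\top\Sigma^{-1}\zeta$. Set
$$\epsilon=\sqrt{\frac{\ln p}n},\quad \gamma=\sqrt{\frac{2\ln(p/k)}{\nu Ns^2}},\quad \omega=\frac1{\gamma\sqrt n},\quad \eta=\frac\nu\vartheta,\quad h_t=\min(\eta t,1).$$
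Then $\Gamma=2\omega^2\ln k$. Eventually $k^2\le p$, so $\ln p\le2\ln(p/k)$. The conditions give
$$k(\gamma+\epsilon)\to0,\qquad k\epsilon^2\sqrt n\to0,\qquad s=O(\epsilon),\qquad \eta=o_p(\gamma).\tag{A.1}$$
By passing to subsequences, we may assume that $\omega\to\omega_0$ and $\Gamma\to\Gamma_0$ in $[0,\infty]$.

For the surrogate with $\widetilde\beta=0$, put
$$\Phi(x)=\frac{\ell(sx)-\ell(0)}{\nu s^2},\qquad f=-\nabla\Phi,\qquad g=f(0).$$
With $x^t=\widehat\beta^{(t)}/s$ and $f^t=f(x^t)$, the algorithm is $x^{t+1}=H_k(w^t)$, where $w^t=x^t+\eta f^t$ and $x^0=0$. An index leaves only if another enters. Hence, for $t\ge1$,
$$j\in S^t\setminus S^{t+1}\quad\Longrightarrow\quad |w_j^t|\le\eta\max_{i\notin S^t}|f_i^t|.\tag{A.2}$$

The proof of Theorem 1 uses five lemmas. Only the first is probabilistic.

**Lemma 1.** *The following hold with probability tending to one.*

*(a) $\widetilde\beta=0$.*

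*(b) $\widehat\Sigma$ is entrywise within $C\epsilon$ of $\operatorname{diag}(\Sigma,I)$. Uniformly on any $\ell_1$ ball of fixed radius, $\nabla^2\Phi\preceq2\widehat\Sigma$ and*
$$\|f(x)-g+\widehat\Sigma x\|_\infty\le C\epsilon^2\|x\|_1.$$

*(c) $g_A=a+o(1)$, $g_M=o(\gamma)$ and $\max_{j\notin A}|g_j|\le1.5\gamma$. Moreover $S^1=V\cup J$, where $J\cap A=\emptyset$ and $\min_{j\in J}|g_j|=\{1+o(1)\}\gamma$.*

*(d) For $j\in J$, put $Z_j=\widehat\Sigma_{Aj}/g_j\in\mathbb R^q$.*

- *If $\Gamma_0<\infty$, then $\max_J\|Z_j\|_*^2\le\Gamma_0+o(1)$.*
- *If $\omega_0<\infty$, any fixed closed ball of positive radius in $\{\|\zeta\|_*^2<\Gamma_0\}$ contains more than $q$ of the $Z_j$.*
- *If $\omega_0=\infty$, any fixed ball of positive radius contains more than $q$ of the $Z_j/\omega$.*

*Proof.* Let $R_i=y_i-b'(0)$, and let $\mathcal F$ be generated by the responses and the active columns. By (C2) and $s\to0$, each moment of $R_i$ stays bounded and $ER_i^2\to\nu$. Gaussian integration by parts gives
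$$E(\boldsymbol X_{iA}R_i)=s\,a\,Eb''(\boldsymbol X^\top\beta^*)=\{\nu+o(1)\}sa .$$
Given $\mathcal F$, the inactive entries of $\nabla\mathcal L_1(0)$ are centered normal with variance $\{\nu+o_p(1)\}/n$. Thus $\|\nabla\mathcal L_1(0)\|_\infty<\lambda$, which proves (a).

Similarly, $g_A=\{1+o(1)\}a+O_p\{1/(s\sqrt N)\}$, and $1/(s\sqrt N)=o(\gamma)$. Given $\mathcal F$, the inactive $g_j$ are independent centered normal with variance $\{1+o_p(1)\}/(\nu Ns^2)$. Their largest modulus is at most $\{\sqrt2+o_p(1)\}\gamma$. The moduli of ranks $k/2$ to $k$ are $\{1+o_p(1)\}\gamma$. This proves (c).

For (b), the bound on $\widehat\Sigma$ follows from Bernstein's inequality. Gaussian concentration of the $\ell_6$ norm gives $\max_j\sum_{i\le n}X_{ij}^6\le C(n+\ln^3p)\le Cn$. Multiplying the rows by independent signs preserves their law. Hoeffding's inequality for these signs and a union bound therefore give
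$$\max_{j,j',j''}\Big|n^{-1}\sum_{i\le n}X_{ij}X_{ij'}X_{ij''}\Big|\le C\epsilon .$$
Also $\max_{i\le n}|s\boldsymbol X_i^\top x|\le Cs\sqrt{\ln p}\to0$, which gives the Hessian bound. Expand $b'$ at zero to second order, and bound the remainder by Hölder's inequality. The error in $f$ is at most $C(s\epsilon\|x\|_1^2+s^2\|x\|_1^3)$, which proves (b).

For (d), split inactive column $j$ into its projection on $R$ and the orthogonal part. With $d=n^{-1}\sum_{i\le n}\boldsymbol X_{iA}R_i=o_p(1)$, this yields
$$Z_j=\frac{N\nu s}{\|R\|_2^2}\,d+\omega\frac\gamma{g_j}W_j .$$
Given $\mathcal F$, the $W_j$ are independent centered normal vectors, independent of $g$ and hence of $J$. Their covariance is $\widehat\Sigma_{AA}-ndd^\top/\|R\|_2^2=\Sigma+o_p(1)$. The first claim follows from $\max_J\|W_j\|_*^2\le\{2+o_p(1)\}\ln k$.

At least $k/3$ indices in $J$ have $|g_j|/\gamma=1+o(1)$. If $\omega_0<\infty$, each corresponding $Z_j$ falls in the given ball $K$ with conditional probability at least
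$$c\exp\Big[-\{1+o(1)\}\sup_K\|\zeta\|_*^2/(2\omega^2)\Big]\ge ck^{-1+c}.$$
If $\omega_0=\infty$, the corresponding probability for $Z_j/\omega$ is at least $c$. Both counts therefore diverge in probability. ∎

Apply (d) to balls with rational centers and radii, and diagonalize. This gives events of probability tending to one on which Lemma 1 and (A.1) hold with deterministic $o(1)$ terms. It suffices to show that any sequence of outcomes in these events has a subsequence along which the desired conclusion holds. Fix such a sequence. The arguments for Theorems 1 and 2 are now deterministic.

**Lemma 2.** *Uniformly in $t'\ge t\ge0$ and $j\notin A$,*
$$\|x_A^{t+1}-x_A^t\|_2\le C\eta,\qquad \|x^t\|_1\le Ch_t,\qquad f_A^t=a-\Sigma x_A^t+o(1),$$
$$|x_j^t|\le C(\gamma+\epsilon)h_t,\qquad |f_j^t|\le C(\gamma+\epsilon h_t),$$
$$\|x_A^{t'}-u^*\|_\Sigma^2\le\|x_A^t-u^*\|_\Sigma^2+o(1).\tag{A.3}$$

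*Proof.* Consider the convex set
$$D=\{x:\|x_A-u^*\|_\Sigma\le\|u^*\|_\Sigma+1,\ \|x_{A^c}\|_1\le1\}.$$
On $D$, Lemma 1 gives $\|f\|_\infty\le C$, and $|f_j+x_j|\le C(\gamma+\epsilon)$ for $j\notin A$.

Suppose $x^0,\ldots,x^t\in D$. For $l\le t$ and $j\notin A$,
$$|x_j^{l+1}|\le(1-\eta)|x_j^l|+C\eta(\gamma+\epsilon).$$
This gives the bound on $x_j$ up to step $t+1$, and hence $\|x_{A^c}^{l+1}\|_1=o(1)$. By (A.2), each coordinate moves by at most $C\eta$ per step.

For $l<t$, the increment $\delta=x^{l+1}-x^l$ is $2k$-sparse. Since $x^{l+1}$ is a nearest $k$-sparse vector to $w^l$, we have $\langle f^l,\delta\rangle\ge\|\delta\|_2^2/(2\eta)$. The curvature of $\Phi$ in $2k$-sparse directions is bounded on $D$, because $k\epsilon\to0$. As $\eta\to0$, it follows that $\Phi(x^{l+1})\le\Phi(x^l)$. At these iterates,
$$2\Phi(x)=\|x_A-u^*\|_\Sigma^2-\|u^*\|_\Sigma^2+o(1).$$
So (A.3) holds up to step $t$, and $x^{t+1}\in D$. This closes the induction. The remaining bounds follow from Lemma 1(b,c). ∎

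**Lemma 3.** *(a) There is $T_0\in(0,1)$ such that, for $1\le t\le T_0/\eta$,*
$$V\subset S^t,\qquad x_A^t=\eta t\{a+o(1)+O(\eta t)\}.$$

*(b) Let $t\ge2$, and let $j\in J$ belong to $S^1,\ldots,S^{t-1}$. Then*
$$\psi_j^t:=\frac{w_j^{t-1}}{g_j}=\eta\sum_{l=0}^{t-1}(1-\eta)^{t-1-l}(1-Z_j^\top x_A^l)+o(1+\omega)h_t^2.\tag{A.4}$$
*Moreover, $j\in S^t$ if $\psi_j^t\ge0.9h_t$, or if $\psi_j^t$ exceeds a fixed positive constant.*

*(c) Suppose either that $\omega$ and $Z_j$ are bounded, or that $\omega\to\infty$, $Z_j/\omega$ is bounded and $a^\top Z_j/\omega\le-c$. Then $j\in S^t$ and $x_j^t/g_j>0$ for $1\le t\le T_1/\eta$, where $T_1>0$ is uniform over such $j$.*

*Proof.* By Lemmas 1 and 2, $\|f^t-g\|_\infty\le Ch_t$. Thus $|f_i^t|\le1.5\gamma+Ch_t$ for $i\notin V$. For $i\in V$ and $\eta t\le T_0$, the entry $f_i^t$ has the sign of $a_i$ and modulus at least $c$. For small $T_0$, induction and (A.2) show that $V$ is retained. Summing the increments gives (a).

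After enlarging $C$ to cover $\eta t>T_0$, we have $\max_{i\notin S^t}|f_i^t|\le1.5\gamma+Ch_t$ for all $t\ge1$. By (A.2) and $\eta=o(\gamma)$, an index $j\in J$ that is dropped must satisfy
$$|\psi_j^t|\le\{1.5+o(1)\}\eta+o(h_t).$$
Since $\eta\le h_t/2$, the retention claims in (b) follow. Next,
$$f_j^l/g_j=1-Z_j^\top x_A^l-x_j^l/g_j+O\big[\{k\epsilon(\gamma+\epsilon)+\epsilon^2\}h_l/\gamma\big].$$
The last term is $o(1+\omega)h_l$ by (A.1). Solving the linear recursion gives (A.4).

In the first case of (c), $|Z_j^\top x_A^l|\le CT_1$. In the second, part (a) gives $-Z_j^\top x_A^l\ge c\omega\eta l$ for small $T_1$, which absorbs the error in (A.4). Either way $\psi_j^t\ge0.9h_t$ for $2\le t\le T_1/\eta$. ∎

Let $r_t$ be the $k$th largest modulus in $w^t$. Call step $t$ *open* if $r_t\le\eta\max_{j\notin A}|f_j^t|$.

**Lemma 4.** *(a) If more than $q$ inactive indices in $S^{t_1}$ are dropped or change sign by step $t_2$, then some step in $[t_1,t_2)$ is open.*

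*(b) Let $B\subset A$. Suppose that over a range of steps:*

- *each $f_i^t$ with $i\in B$ has constant sign, and $x_i^tf_i^t\ge0$ at the first step;*
- *$\min_{i\in B}|f_i^t|>|f_j^t|$ for all $j\notin A$ and all $j\in A\setminus(B\cup S^t)$.*

*Then $B$ is retained from any open step in the range until the end of the range.*

*Proof.* At a step that is not open, no inactive index enters. An inactive index with $w_j^tx_j^t\le0$ has $|w_j^t|\le\eta|f_j^t|<r_t$, so it is dropped. Without an open step, the number of selected inactive indices would thus fall by more than $q$. This number always lies in $[k-q,k]$, which proves (a).

In (b), the inequality $x_i^tf_i^t\ge0$ persists, so $|w_i^t|\ge\eta|f_i^t|$ for $i\in B$. At an open step this exceeds $r_t$, and all of $B$ is retained. Afterwards (A.2) prevents any member of $B$ from leaving. ∎

Interpolate the points $(\eta t,x_A^t)$ linearly. By Lemma 2 and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz path $u$. By Lemma 3(a), $u(\sigma)=\sigma a+O(\sigma^2)$. Put $F=a-\Sigma u$. A coordinate with nonzero limit is selected, and a Lipschitz function has zero derivative almost everywhere on its zero set. Hence
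$$u_i'=F_i\,\mathbb I(u_i\ne0)\quad\text{almost everywhere}.\tag{A.5}$$

Define the running average
$$\bar u(\sigma)=\frac{\int_0^\sigma e^ru(r)\,dr}{e^\sigma-1},\qquad\text{so that}\qquad \bar u'=\frac{u-\bar u}{1-e^{-\sigma}}.$$
For bounded $\sigma=\eta t$, (A.4) becomes
$$\psi_j^t=(1-e^{-\sigma})\{1-Z_j^\top\bar u(\sigma)\}+o(1+\omega+\|Z_j\|_2).\tag{A.6}$$
The next lemma removes the indicator from (A.5) while $\bar u$ keeps moving outward or turning.

**Lemma 5.** *(a) Let $\omega_0<\infty$, and suppose $\varphi=\|\bar u\|_\Sigma$ is strictly increasing on $(0,T]$. Then $u'=F$ on $I=\{\sigma\in(0,T):\Gamma_0\varphi(\sigma)^2>1\}$.*

*(b) Let $\omega_0=\infty$. Suppose there are vectors $e_1,e_2$ with $e_2^\top a>0$ such that, on $(0,T]$, $e_2^\top\bar u>0$ and $\varphi=e_1^\top\bar u/e_2^\top\bar u$ is strictly increasing. Then $u'=F$ on $I=(0,T)$.*

*Proof.* We first show that every subinterval of $I$ contains the time $\eta t$ of an open step, for all large $N$. Take $\sigma_1<\sigma_2$ in $I$ and $\varrho\in(\varphi(\sigma_1),\varphi(\sigma_2))$.

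- In case (a), let $\zeta=\Sigma\bar u(\sigma_2)/\{\varrho\varphi(\sigma_2)\}$ and $\Psi=1-\zeta^\top\bar u$. Then $\|\zeta\|_*^2=\varrho^{-2}<\Gamma_0$.
- In case (b), let $\zeta=e_1-\varrho e_2$ and $\Psi=-\zeta^\top\bar u$. Then $\zeta^\top a<0$, since $\varphi(0+)=e_1^\top a/e_2^\top a<\varrho$.

In both cases $\Psi>0$ on $(0,\sigma_1]$ and $\Psi(\sigma_2)<0$. By Lemma 1(d), more than $q$ indices have $Z_j$, respectively $Z_j/\omega$, in any small ball about $\zeta$. These indices are retained with their original signs until time $\sigma_1$. This follows from Lemma 3(c) up to time $T_1$, and from (A.6) and Lemma 3(b) afterwards. By (A.6), each is dropped or changes sign by time $\sigma_2$. Lemma 4(a) gives an open step.

Now suppose that $u_i\equiv0$ and $F_i\ne0$ on some subinterval of $I$. Shrink it to a compact interval on which each coordinate of $u$ and of $F$ is either identically zero or nowhere zero. Let $B$ be the nonempty set of $i$ with $u_i\equiv0$ and $F_i\ne0$ there.

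For $i\in B$, we have $x_i^t=o(1)$, while $f_i^t$ has constant sign and modulus at least $c$. So $x_i^tf_i^t\ge0$ after a time $o(1)$. Every inactive index, and every unselected index in $A\setminus B$, has $f_j^t=o(1)$. Lemma 4(b) shows that $B$ is retained over the second half of the interval. Then $u_i'=F_i\ne0$ there, a contradiction.

Finally, on a subinterval of $I$ where $F_i\ne0$, the function $u_i$ is monotone by (A.5). Its zero set there is an interval, so by the above it is at most a point. Thus $u'=F$ almost everywhere on $I$, and everywhere because $F$ is continuous. ∎

**Proof of Theorem 1.** (a) Here $\omega\to0$. By (A.3), $\|x_A^t\|_\Sigma\le2\|u^*\|_\Sigma+o(1)$. Lemma 1(d) then gives $Z_j^\top x_A^t\le1-c$ for all $t$ and all $j\in J$. By Lemma 3(c) for $\eta t\le T_1$, and by Lemma 3(b) afterwards, $J\subset S^t$ for all $t\geq1$. This leaves only $|V|$ places for active covariates.

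(b) We show that every limit path equals $u^\circ(\sigma)=(I-e^{-\sigma\Sigma})u^*$. Note that $u^*$ is not an eigenvector of $\Sigma$, because $a$ has a zero entry and $u^*$ does not.

*Step 1: $u=u^\circ$ near zero when $\omega_0<\infty$.* We have
$$\bar u^\top\Sigma(u-\bar u)=\sigma^2\|a\|_\Sigma^2/4+O(\sigma^3).$$
So $\|\bar u\|_\Sigma$ increases strictly near zero, and Lemma 5(a) applies with $\Gamma_0=\infty$.

*Step 2: $u=u^\circ$ near zero when $\omega_0=\infty$.* By Lemma 1(d), more than $q$ indices have $Z_j/\omega$ bounded and $a^\top Z_j/\omega\in(0.9,1.1)$. Since $\omega\eta\to0$, Lemma 3 shows that while such an index is retained,
$$\psi_j^t=\sigma\{1-\sigma a^\top Z_j/2+o(1)\},\qquad \sigma=\eta t\le3/\omega .$$
This is at least $0.9\sigma$ up to time $0.1/\omega$, and it is negative at time $3/\omega$. By Lemmas 3(b) and 4(a), there is an open step between these times.

Let $B=\{i\in M:(\Sigma a)_i\ne0\}$. For $i\in M$ and $\gamma\le\sigma\le T_0$, Lemmas 1 and 3(a) give
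$$f_i^t=-\sigma\{(\Sigma a)_i+o(1)+O(\sigma)\}.$$
At time $\gamma$ we have $|x_i^t|\le C\gamma^2$, since $|f_i^t|\le C\gamma$ until then. Hence, for a large constant $C_1$, we have $x_i^tf_i^t\ge0$ for all $i\in B$ by time $C_1\gamma$. The inactive entries of $f^t$ are $O(\gamma+\epsilon\sigma)$, and $V$ is retained. So the hypotheses of Lemma 4(b) hold for $C_1\gamma\le\sigma\le T_2$, with $C_1$ large and $T_2>0$ small. This range contains the open step, because $\gamma\omega=n^{-1/2}\to0$ and $\omega\to\infty$.

It follows that $u_i'=F_i$ on $(0,T_2)$ for $i\in V\cup B$. For the other active indices, $|u_i'|\le|F_i|=O(\sigma^2)$. Therefore
$$u(\sigma)=\sigma a-\sigma^2\Sigma a/2+O(\sigma^3).$$
The vectors $a$ and $\Sigma a$ are linearly independent. Choose $e_1,e_2$ with $e_1^\top a=0$, $e_1^\top\Sigma a=-1$ and $e_2^\top a=1$. The derivative of $e_1^\top\bar u/e_2^\top\bar u$ has the sign of
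$$(e_1^\top u)(e_2^\top\bar u)-(e_1^\top\bar u)(e_2^\top u),\tag{A.7}$$
which equals $\sigma^3/12+O(\sigma^4)$. So Lemma 5(b) applies near zero.

*Step 3: continuation.* Suppose $u=u^\circ$ on $[0,T]$, where $0<T<\infty$. In an eigenbasis of $\Sigma$, each coordinate of $u^\circ$ is identically zero or moves strictly away from zero. Thus $\bar u^\top\Sigma(u-\bar u)>0$ on $(0,T]$, and by continuity slightly beyond $T$. If $\omega_0<\infty$, Lemma 5(a) extends the equality $u=u^\circ$ past $T$.

If $\omega_0=\infty$, choose eigenvectors $e_1,e_2$ with eigenvalues $\mu_1<\mu_2$ and $e_1^\top u^*=e_2^\top u^*=1$. They exist because $u^*$ is not an eigenvector. On $(0,T]$,
$$\frac{e_1^\top u}{e_2^\top u}=\frac{1-e^{-\mu_1\sigma}}{1-e^{-\mu_2\sigma}}$$
is strictly increasing. The ratio $e_1^\top\bar u/e_2^\top\bar u$ is a weighted average of its past values. So (A.7) and $e_2^\top\bar u$ are positive on $(0,T]$ and slightly beyond, and Lemma 5(b) extends the equality.

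Hence $u=u^\circ$ on $[0,\infty)$, and $u(\sigma)\to u^*$. Fix $T$ so large that the $\|\cdot\|_\Sigma$ ball about $u^*$ of radius $2\|u^\circ(T)-u^*\|_\Sigma$ meets no coordinate hyperplane. By (A.3), all entries of $x_A^t$ are nonzero for all $t\ge T/\eta$. ∎

**Proof of Theorem 2.** If $\Gamma_0=\infty$, apply Theorem 1(b). Assume $\Gamma_0<\infty$, so that $\omega\to0$. Let $\bar v$ be the running average of $v$. The argument of Step 3, applied to $\Sigma_{VV}$, shows that $\|\bar v\|_\Sigma^2$ has positive derivative. It increases from $0$ to $\Delta$.

As long as $S^t=S^1$,
$$x_V^{t}=x_V^{t-1}+\eta\{a_V-\Sigma_{VV}x_V^{t-1}+o(1)\}.$$
This recursion contracts at rate $1-c\eta$, so $x_A^t=v(\eta t)+o(1)$ uniformly in $t$. By (S1), Lemma 3(a) and (A.2), no index of $V$ leaves at the next step. By (A.4) and Lemma 1(d), for all $j\in J$,
$$\psi_j^{t+1}\ge(1-e^{-\sigma})\{1-\Gamma_0^{1/2}\|\bar v(\sigma)\|_\Sigma\}-o(1),\qquad\sigma=\eta(t+1).$$
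By Lemma 3(b,c), no index of $J$ leaves while the term in braces is bounded below by a positive constant. If $\Gamma_0\Delta<1$, this is so for all time, which proves (a).

If $\Gamma_0\Delta>1$, define $\sigma^*$ by $\Gamma_0\|\bar v(\sigma^*)\|_\Sigma^2=1$. The same argument gives $u=v$ on $[0,\sigma^*]$. By continuity, $\|\bar u\|_\Sigma$ has positive derivative on $(0,\sigma^*+\delta]$ for some $\delta>0$. By Lemma 5(a), $u$ agrees on $[\sigma^*,\sigma^*+\delta]$ with
$$\widehat u(\sigma)=u^*-e^{-(\sigma-\sigma^*)\Sigma}\{u^*-v(\sigma^*)\}.$$
Each coordinate of $\widehat u$ is analytic with a nonzero limit, so its zeros are isolated. At some time in this interval all coordinates are nonzero. Hence $A\subset S^t$ at the corresponding step.

Under (S2), change signs so that $u^*>0$. Then $a$ and $I-\Sigma$ have nonnegative entries, so $e^{-r\Sigma}\ge e^{-r}I$ entrywise, and likewise for $\Sigma_{VV}$. In particular (S1) holds. The vector $a-\Sigma v(\sigma^*)$ equals $v'(\sigma^*)\ge0$ on $V$ and $-\Sigma_{MV}v_V(\sigma^*)\ge0$ on $M$. Therefore $\widehat u'\ge0$, and by analyticity every coordinate of $\widehat u$ is positive for $\sigma>\sigma^*$. By (A.5), $u=\widehat u$ for all later times, so $u(\sigma)\to u^*$. Inequality (A.3) finishes the proof as before. ∎

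**Proof of Corollary 1.** Conditions (C2) and (C3) hold, and
$$s/\lambda\asymp N^{(1-\kappa_0-\kappa)/2},\qquad \Gamma\asymp N^{\kappa-\kappa_0}\ln N.$$
If $\kappa>1-\kappa_0$, then (C4) and (C5) hold, and Theorem 1 gives both claims in this range.

Let $\kappa<1-\kappa_0$, so that $\lambda=o(s)$. By its optimality conditions, the Lasso restricted to $A$ has error $O_p(\lambda)$. Its residuals are independent of the inactive columns, and their mean square tends to one both on the first machine and overall. The inactive local scores are therefore smaller than $\lambda$, and this estimator equals $\widetilde\beta$, with probability tending to one.

All $2k\times2k$ principal submatrices of $\widehat\Sigma$ have eigenvalues in $[c,C]$. The descent argument of Lemma 2 gives $\ell(\widehat\beta^{(t)})\le\ell(\widetilde\beta)$. Since $\nabla\ell(\widetilde\beta)=\nabla\mathcal L(\widetilde\beta)$,
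$$\sup_t\|\widehat\beta^{(t)}-\widetilde\beta\|_2\le C\max_{|S|\le2k}\|\nabla_S\mathcal L(\widetilde\beta)\|_2=O_p\big(\lambda+\sqrt{k\ln p/N}\big)=o_p(s).$$
So every iterate contains $S^*$. ∎

**Proof of Corollary 2.** By Lemma 1(a), the iteration starts from zero. It is the recursion analyzed above with $n=N$ and $m=1$. Apart from Lemma 1(a), condition (C4) was used only to get $s\to0$ and to control the nonlinear terms in Lemma 1(b). Here $s\to0$ still holds and those terms vanish. The proof of Theorem 1(a) therefore applies, with $\Gamma=s^2\ln k/\ln(p/k)\to0$. ∎

**Proof of Proposition 1.** Lemmas 1 and 2 use no property of the step except $\eta\to0$. Since $k>q$, an inactive index is retained at every step. Thus $r_t\le C(\gamma+\epsilon)=o(\eta)$. Thresholding changes each entry by at most $r_t$, so
$$x_A^{t+1}=x_A^t+\eta\{a-\Sigma x_A^t+o(1)\}.$$
By contraction, $x_A^t=u^\circ(\eta t)+o(1)$ uniformly in $t$. The claim follows because $u^\circ(\sigma)\to u^*$. ∎
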